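\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Distributed Task Allocation Without Connectivity: A Cube-Root Law for Fuel-Limited Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for distributed submodular task allocation usually take the communication graph as given. Mobile agents create that graph by moving, and moving spends the fuel that their tasks need. This paper determines what fraction of the centralized optimum can be guaranteed when nothing is assumed about connectivity. Agents in $\mathbb{R}^d$, with $d\ge2$ fixed, have communication radius $R$ and travel budgets at most $E$. Targets are static and known, waiting is free, and the agents share a clock and a random seed. With $\delta=R/E\le1$, we prove that the best worst-case expected efficiency of any protocol is $\Theta(\delta^{(d-1)/3})$. If $d\ge3$, each agent serves one target, and travel ranges differ by at most $\eta E$ with $\delta\le\eta\le1$, it is $\Theta((\delta^{d-1}/\eta)^{1/3})$. A distributed scouting algorithm (DSA) attains these rates without extra fuel, and runs in polynomial time under agent-side $q$-independence constraints at the cost of a factor $q$. For single-target agents with equal ranges and task values within a constant factor, DSA achieves a constant efficiency in the plane however small $R$ is. We prove that no protocol does so in three dimensions.
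\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{eams} of vehicles used for observation, inspection or search must divide targets among themselves with short-range radios and a limited supply of fuel. The two limits interact. An agent that cannot hear its competitors may fly to a target that is already served, and by the time it finds out, it may be unable to reach another.

The classical guarantees assume that competitors can be heard. The consensus-based bundle algorithm \cite{choi} and the distributed greedy algorithm \cite{qu} reach half of the optimum once the relevant bids have been exchanged. Liu, Li, Jin and Tang \cite{liu} brought submodular utilities, $q$-independence constraints, fuel budgets and a finite communication radius into one framework. Their distributed greedy bundles algorithm (DGBA) alternates between bidding, moving and updating the communication graph. The analysis behind its stated ratio $1/(q(1+\kappa_e))$, where $\kappa_e$ is the elemental curvature, still requires agents that select the same target to detect the conflict.

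Other work quantifies missing information. On a fixed information graph, the efficiency of the greedy algorithm is roughly the reciprocal of the fractional independence number \cite{gharesifard,grimsman}. A recent successor of DGBA allows disconnected graphs and gives per-epoch bounds that depend on the information available during the execution \cite{liu2}.

Motion has also been used to carry information. Smith and Bullo \cite{smith} assign targets without connectivity and bound the completion time. Yu, Chung and Voulgaris \cite{yu} move robots to aggregate data and bound the total distance for random deployments. Relay agents \cite{ponda}, message ferries \cite{zhao} and battery-limited convergecast \cite{anaya} rest on the same idea. Without any interaction, Dobzinski, Nisan and Oren \cite{dno} showed that matching $N$ agents loses a factor of about $\sqrt N$.

Two questions raised by the framework of \cite{liu} remain, to our knowledge, unanswered. First, given only the radius and the budgets, how much utility can a team guarantee relative to a central planner with the same budgets? Second, what limit applies to every way of moving and communicating? We answer both for static targets and fuel proportional to distance. Let $\delta\le1$ be the ratio of the radius to the largest budget, and fix the dimension $d\ge2$. The contributions are the following.
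\begin{enumerate}
\item \textit{A Tight Cube-Root Law:} The optimal worst-case expected efficiency is $\Theta(\delta^{(d-1)/3})$ (Corollary~\ref{cor}). The guarantee does not depend on the numbers of agents and targets. The impossibility result allows unlimited messages, computation and time. For single-target agents in $d\ge3$ whose ranges have relative spread $\eta\ge\delta$, the law sharpens to $\Theta((\delta^{d-1}/\eta)^{1/3})$.
\item \textit{Constant Efficiency in the Plane:} Suppose that each agent serves one target, ranges are equal, and each agent's task values lie within a constant factor. In the plane, a constant efficiency is then attainable at every positive radius. In three dimensions, the optimum lies between $\Omega(\delta^{1/3})$ and $O(\delta^{1/4})$.
\item \textit{A Separation From Direct Protocols:} Protocols that negotiate and then move, or that fly straight to their targets and renegotiate on contact, are worse by a power of $\delta$. In the planar case above, their efficiency is $O(\delta^{1/4})$ (Theorem~\ref{thm:limits}). Our distributed scouting algorithm (DSA) avoids this loss and finishes within $1.5$ times the duration of a full-range flight.
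\end{enumerate}

Random choice from a list and the hiding of one useful item among shared decoys both come from \cite{dno}. The new ingredients are a bound that converts contention into a probability of being found, a planar network of patrol routes of linear length, and an impossibility argument that covers adaptive motion.

\emph{Notations}: $\|\cdot\|$ denotes Euclidean length and $\log$ has base two. Constants in $O$, $\Omega$ and $\Theta$ depend only on $d$ unless stated otherwise.

\section{Task Allocation Problems}
We specialize the framework of \cite{liu} to static targets and single-integrator agents, and we charge each agent for all the fuel it uses. Appendix~\ref{app:pre} collects the standard definitions.

\subsection{Problem Framework}
\textbf{(1) Agent Dynamics:} Agent $i\in\mathcal{I}=\{1,\dots,N\}$ is a point in $\mathbb{R}^d$ that starts at $p_i$ and moves with speed at most one. It pays the length of its path, plus a service cost $\mathcal{C}_{ij}\ge0$ for each target $j$ that it visits and serves. Its total payment may not exceed a budget $E_i\le E$. Waiting costs nothing.

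\textbf{(2) Targets:} Target $j\in\mathcal{J}=\{1,\dots,M\}$ is located at $y_j$. Several targets may share a location. We write $D_{ij}=\|p_i-y_j\|$.

\textbf{(3) Communication Network:} Two agents are \emph{in contact} when their distance is at most $R$. They can then exchange any data instantly. We scale lengths so that $E=1$, and write $\delta=R/E\in(0,1]$.

\textbf{(4) Objective:} An allocation $\Pi\subseteq\mathcal{I}\times\mathcal{J}$ has utility
\[
\cO(\Pi)=\sum_{j\in\mathcal{J}}\cO_j(\{i:(i,j)\in\Pi\}),
\]
where each $\cO_j$ is normalized, non-decreasing and submodular. Let $w_{ij}=\cO_j(\{i\})$. Pairs with $w_{ij}=0$ contribute nothing and are discarded.

\textbf{(5) Constraints:} Agent $i$ has an independence system $(\mathcal{J},\mathcal{S}_i)$ of \emph{admissible bundles}. Each admissible bundle comes with a route from $p_i$ that serves it within the budget $E_i$. An allocation is feasible if every agent's bundle is admissible. We denote a feasible allocation of maximum utility by $\Pi^*$.

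\subsection{Problem Definitions and Assumptions}
\begin{assumption}\label{ass}
(i) \textit{Public data}: all agents know the targets, a coordinate frame, a clock, the parameters of the instance family, and a random seed drawn independently of the instance. (ii) \textit{Private data}: initially only agent $i$ knows its \emph{record}, which consists of its index, $p_i$, $E_i$, its service costs, $\mathcal{S}_i$ and its capabilities. A public rule computes $\cO_j(A)$ from the records of the agents in $A$. (iii) \textit{No other channel}: up to and including its first contact with an outsider, a group of agents behaves as in its \emph{isolated run}, in which all outsiders are out of reach. That run depends only on the public data and the records of the group.
\end{assumption}

A \emph{protocol} is any rule for moving, communicating and serving admissible bundles that obeys Assumption~\ref{ass} and respects every budget in every run. Private coins are treated as part of the seed. We write $\hat\Pi$ for the allocation that is actually served.

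Let $\cG$ be the family of all instances, and let $\cG_q$ contain those in which every $\mathcal{S}_i$ is a $q$-independence system. For $\eta\in[0,1]$ and $\Phi\in[1,\infty]$, the \emph{single-target} family $\cU_{\eta,\Phi}\subseteq\cG_1$ is defined by three conditions:
\begin{itemize}
\item every admissible bundle contains at most one target;
\item every admissible pair has \emph{range} $r_{ij}=E_i-\mathcal{C}_{ij}\in[1-\eta,1]$;
\item $w_{ij}\le\Phi w_{ij'}$ whenever $j$ and $j'$ are admissible for $i$.
\end{itemize}
Thus $\eta=0$ means equal ranges, and $\Phi=\infty$ leaves the values unrestricted.

\begin{problem}
A protocol has \emph{efficiency} $\gamma$ on a family $\mathcal{F}$ if $\mathbb{E}\,\cO(\hat\Pi)\ge\gamma\,\cO(\Pi^*)$ for every instance in $\mathcal{F}$. Determine the supremum $\Gamma(\mathcal{F})$ of these efficiencies over all protocols.
\end{problem}

We call $1/\gamma$ the \emph{loss}.

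\begin{remark}
The team cannot simply gather and plan. The allocation $\Pi^*$ may use all of an agent's fuel, in which case any detour destroys that assignment.
\end{remark}

\section{A Distributed Scouting Algorithm for Task Allocation}\label{sec:alg}
DSA tosses a shared coin between two modes. In the \emph{lottery}, each agent picks at random from a short list and communicates with nobody. In \emph{scouting}, about half of the agents give up their tasks and spend their fuel finding and coordinating the others. The lottery fails only for agents with many competitors, and those competitors provide the scouts that find them.

For $s\in(0,1]$, tile $\mathbb{R}^d$ with cubes of diameter $s/40$, and let $g_s(p)$ be the center of the cube containing $p$. Then $\|g_s(p)-p\|\le s/80$. The cubes for $s=1$ are called \emph{cells}. Color the cells periodically with $O(1)$ colors so that distinct cells of one color are more than $2$ apart. An agent cooperates only with agents that start in its own cell $Q$.

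A \emph{tour} is a closed path of length at most $1/5$ through the center $o$ of $Q$. For the shell
\[
A(y,h)=\{x:1-h\le\|x-y\|\le1\},
\]
Lemma~\ref{lem:tour} below supplies a constant $c_0$ and a random \emph{shell tour} of resolution $s$.

Algorithm~\ref{alg} works on one \emph{class} of agent--target pairs at a time. Admissibility then refers to that class, and agents with no pair in it stay idle. Lotteries, waiting points and tours are given by one of two rules.

\begin{algorithm}[t]
\caption{Distributed Scouting Algorithm (DSA)}\label{alg}
\begin{algorithmic}[1]
\Statex // \textit{Phase I: Selection}
\State Draw a class, a color and a fair coin from the seed
\State Agents in cells of other colors stay idle
\If{the coin shows heads}
\State Each agent serves its lottery choice
\Else
\Statex \quad // \textit{Phase II: Scouting}
\State Each agent independently becomes a scout or a worker, with probability $1/2$ each
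\State By time $1/40$, scouts go to $o$ and workers go to their waiting points
\State Each scout runs a tour and collects the records of the workers it contacts, who are now \emph{found}
\State At $o$, the scouts pool the records and run the greedy algorithm on the found workers
\Statex \quad // \textit{Phase III: Implementation}
\State Scouts repeat their tours to deliver the allocation
\State At time $1/2$, workers leave to serve their bundles
\EndIf
\end{algorithmic}
\end{algorithm}

\textbf{(1) Sweep Rule.} The parameters are $s$ and $h$, with $0<s\le\min\{h,1\}$. Put
\[
\beta=c_0s^{d-1}/h,\qquad k=\lceil\beta^{-1/3}\rceil .
\]
Agent $i$ builds disjoint, possibly empty, admissible bundles $B_{i1},\dots,B_{ik}$. Each is the greedy bundle for the weights $w_{ij}$ among the targets not used earlier. In the lottery, the agent serves a uniformly random one of them.

A worker waits at $p_i$ if $s$ equals the communication radius, and at $g_s(p_i)$ otherwise. Scouts draw independent shell tours of resolution $s$. On general instances they use $A(o,1)$. On single-target instances, scout $i$ draws $\ell\in\{1,\dots,k\}$ uniformly and uses $A(y_j,h)$ if $B_{i\ell}=\{j\}$. It stays at $o$ if $B_{i\ell}$ is empty.

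\textbf{(2) Fence Rule.} This rule is for planar single-target instances with $\eta\le1/2$. Put $r=1-\eta$ and $\sigma_{ij}=r-D_{ij}$. The rule is applied only to pairs with $\sigma_{ij}>\delta$.

Agent $i$ groups its targets by the cell containing $y_j$ and by the integer $\lfloor\log w_{ij}\rfloor$. It keeps one uniformly random nonempty group $G_i$ and discards the others. Let $a_i$ be a target of $G_i$ farthest from $p_i$, and set
\begin{equation}\label{eq:mu}
\mu_i=\min\Big\{1,\ \min_{j\in G_i,\ y_j\ne y_{a_i}}\frac{\sigma_{ij}}{2\|y_j-y_{a_i}\|}\Big\}.
\end{equation}
Let $b_i$ attain the inner minimum. If that minimum is over the empty set, take $\mu_i=1$ and $b_i=a_i$. In the lottery, the agent serves $a_i$ or $b_i$ with equal probability.

The \emph{dyadic squares} of $Q$ are $Q$ and the squares obtained from it by repeated quartering, all taken closed. Let $X_i$ be a largest dyadic square that contains $p_i$ and has diameter at most $\mu_i/4$. A worker walks straight toward $y_{a_i}$ and waits where it first meets the boundary $\partial X_i$. If $D_{ia_i}<1/4$, it walks straight to any point of $\partial X_i$ instead.

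At $o$, the scouts form the set $Z$ of their own targets $a_i$ and $b_i$. Let $V(Z)$ be the set of points lying on two distinct circles of radius $r$ centered at targets of $Z$. The \emph{fence} $F(Z)$ consists of $\partial Q$ and the boundaries of all dyadic squares $X$ with
\begin{equation}\label{eq:fence}
\diam X\ge\delta/40,\qquad \operatorname{dist}(X,V(Z))\le24\diam X .
\end{equation}
Lemma~\ref{lem:geom} covers the fence by $O(|Z|)$ tours. The scouts run a uniformly random subset of these tours, one per scout, or all of them if there are enough scouts.

\textbf{(3) Classes for General Instances.} For each integer $l\ge0$ with $2^{-l}>\delta$, class $l$ contains the pairs whose agent has $2^{-l-1}<E_i\le2^{-l}$. We rescale lengths by $2^l$ and use the sweep rule with $(s,h)=(2^l\delta,1)$. The remaining agents have $E_i\le\delta$ and form a last class. After rescaling by $1/\delta$, all agents in one of its cells are already in contact. In this class, Lines 3--12 are replaced by running the greedy algorithm at once.

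\textbf{(4) Classes for Single-Target Instances.} If $\eta>1/2$, the instance is treated as a general one with $q=1$. Otherwise put
\[
\bar\eta=\max\{\eta,\delta\},\qquad s_l=2^{l-1}\bar\eta .
\]
Class $0$ contains the pairs with $\sigma_{ij}=1-\eta-D_{ij}\le\bar\eta$ and uses the sweep rule with $(s,h)=(\delta,2\bar\eta)$. For $l\ge1$ with $s_l<1$, class $l$ contains the pairs with $s_l<\sigma_{ij}\le2s_l$ and uses $(s,h)=(s_l,3s_l)$. If $d=2$ and $\Phi\le1/\delta$, the classes $l\ge1$ are merged into one class that uses the fence rule.

Each class is drawn with probability proportional to the bound on its loss given below.

\section{Performance Guarantee of DSA}
This section bounds the efficiency of DSA and of all other protocols. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Performance Analysis of DSA}
\begin{lemma}\label{lem:tour}
(1) The points of a path of length $L$ that lie within $1/40$ of $o$ can be covered by at most $1+20L$ tours.

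(2) There is $c_0\in(0,1]$, depending only on $d$, with the following property. For all $y$ and $0<s\le\min\{h,1\}$, there is a random tour that, for each $p\in Q\cap A(y,h)$, visits $g_s(p)$ with probability at least $c_0s^{d-1}/h$.
\end{lemma}

\begin{lemma}\label{lem:sweep}
Suppose that every $\mathcal{S}_i$ is a $q$-independence system. In each class that uses the sweep rule, the loss within one cell is at most $68q\beta^{-1/3}$. If both greedy steps are replaced by exact optimization, it is at most $68\beta^{-1/3}$ for arbitrary $\mathcal{S}_i$.
\end{lemma}

The exponent has a short explanation. A lottery over $k$ bundles loses only $O(k)$, unless a typical bundle of the agent is contested by more than $k^2$ others. Those competitors find the agent with probability of order at least $k^2\beta$, which equals $1/k$ when $k=\beta^{-1/3}$.

In the plane, a worker can head for a target and still cross a patrolled curve. The next lemma shows that such curves are short, and that the worker reaches one before losing any option in $G_i$.

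\begin{lemma}\label{lem:geom}
Under the fence rule:
\begin{enumerate}
\item[(1)] worker $i$ can serve any one target of $G_i$ from its waiting point within its budget;
\item[(2)] if $a_i,b_i\in Z$, then that point lies on $F(Z)$;
\item[(3)] for $Z\neq\emptyset$, the fence can be covered by at most $C_1|Z|$ tours, where $C_1\ge1$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:fence}
Under the fence rule, the loss within one cell is $O(\log2\Phi)$.
\end{lemma}

\begin{theorem}[Performance Bound of DSA]\label{thm:dsa}
Let Assumption~\ref{ass} hold, and let $\bar\eta=\max\{\eta,\delta\}$.
\begin{enumerate}
\item[(1)] For $d\ge2$, DSA has efficiency $\Omega(\delta^{(d-1)/3}/q)$ on $\cG_q$. With exact optimization in place of the greedy steps, it has efficiency $\Omega(\delta^{(d-1)/3})$ on $\cG$.
\item[(2)] For $d\ge3$, its efficiency on $\cU_{\eta,\infty}$ is $\Omega((\delta^{d-1}/\bar\eta)^{1/3})$.
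\item[(3)] For $d=2$, its loss on $\cU_{\eta,\Phi}$ is
\[
O\big((\bar\eta/\delta)^{1/3}+\log(2\min\{\Phi,1/\delta\})\big).
\]
\end{enumerate}
\end{theorem}

\subsection{Limits of All Protocols}
We call a protocol \emph{direct} if it is of one of two kinds. In the first, all bundles are fixed before any agent moves. In the second, every agent that has admissible targets leaves at time zero and flies straight toward one of them at full speed, until its first contact or its arrival. Bidding on the initial graph is of the first kind. The fly-and-renegotiate pattern of DGBA, with straight steering at full speed, is of the second.

\begin{theorem}[Fundamental Limits]\label{thm:limits}
Under Assumption~\ref{ass}, the following bounds hold even if $N$ is public and $\cO$ counts the distinct targets served.
\begin{enumerate}
\item[(1)] For $d\ge2$ and $\delta\le\eta\le1$,
\[
\Gamma(\cU_{\eta,1})=O\big((\delta^{d-1}/\eta)^{1/3}\big).
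\]
\item[(2)] For $d\ge3$, $\Gamma(\cU_{0,1})=O(\delta^{(d-1)(d-2)/(3d-1)})$.
\item[(3)] For $d\ge2$ and $\delta\le\eta\le1$, every direct protocol has efficiency $O((\delta^d/\eta)^{1/2})$ on $\cU_{\eta,1}$. For $d=2$, it has efficiency $O(\delta^{1/4})$ on $\cU_{0,1}$.
\end{enumerate}
\end{theorem}

Since $\cU_{\eta,1}\subseteq\cU_{\eta,\Phi}\subseteq\cG$, the two theorems combine to give the main result.

\begin{corollary}[Optimal Efficiency]\label{cor}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(1)] For every $d\ge2$, $\Gamma(\cG)=\Theta(\delta^{(d-1)/3})$.
\item[(2)] For every $\Phi\in[1,\infty]$,
\[
\Gamma(\cU_{\eta,\Phi})=\Theta\big((\delta^{d-1}/\eta)^{1/3}\big)
\]
if $d\ge3$ and $\eta\ge\delta$, or if $d=2$ and $\eta\ge\delta\log^3(2/\delta)$.
\item[(3)] For $d=2$, finite $\Phi$ and every $\eta$, $\Gamma(\cU_{\eta,\Phi})=\Theta((\delta/\bar\eta)^{1/3})$, with constants depending on $\Phi$. In particular, $\Gamma(\cU_{0,\Phi})=\Omega(1/\log2\Phi)$ at every radius $R>0$.
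\end{enumerate}
\end{corollary}

\begin{remark}
The instances of Theorem~\ref{thm:limits} have $q=1$. In the present model, therefore, no protocol has a positive guarantee that depends only on $q$ and $\kappa_e$. The bound of \cite[Theorem~1]{liu} should be read together with the communication requirement implicit in \cite[Lemma~1(3)]{liu}.
\end{remark}

\subsection{Computational Complexity Analysis of DSA}
\begin{theorem}[Time and Computation]\label{thm:time}
DSA respects every budget and ends by time $3E/2$. For fixed $d$, its greedy version uses a number of real-arithmetic operations and oracle calls that is polynomial in $N$, $M$ and $1/\delta$. The oracles evaluate $\cO_j$, test membership in $\mathcal{S}_i$, and return the route of an admissible bundle.
\end{theorem}

\begin{remark}
DSA needs neither $N$ nor a network diameter. It has one collection pass and one delivery pass, and no consensus loop. Its messages contain whole records, and we do not try to compress them.
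\end{remark}

\section{Applications and Technical Comparison}
\subsection{Application to Active Observation}
The observation utility of \cite{liu}, evaluated at the initial distances, is
\[
\cO_j(A)=\rho_j\Big[1-\prod_{i\in A}\big(1-e^{-\lambda_jD_{ij}}\big)\Big],
\]
where $\rho_j>0$ is a priority and $0\le\lambda_j\le\lambda$. Admissible pairs have $D_{ij}\le E$. Every served target therefore contributes between $\rho_je^{-\lambda E}$ and $\rho_j$.

It follows that Theorem~\ref{thm:dsa} applies with $\Phi=e^{\lambda E}\max_j\rho_j/\min_j\rho_j$. Theorem~\ref{thm:limits} also holds for this utility, up to a factor $e^{\lambda E}$. Indeed, with $\rho_j=1$, it changes the value of each allocation by at most that factor and adds nothing to the records. For single-target agents with equal ranges, bounded priority ratios and bounded $\lambda E$, a planar team thus keeps a constant efficiency as $R\to0$, while a team in three dimensions cannot.

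\subsection{Technical Comparison}
Table~\ref{tab} compares direct protocols with the optimum. The gap is a power of $\delta$ in every row.

\begin{table}[h]
\centering
\caption{Worst-case efficiency as a function of $\delta=R/E$}\label{tab}
\begin{tabular}{lcc}
\toprule
Instances & Direct protocols & Optimum\\
\midrule
$\cG$, $d=2$ & $O(\delta)$ & $\Theta(\delta^{1/3})$\\
$\cG$, $d=3$ & $O(\delta^{3/2})$ & $\Theta(\delta^{2/3})$\\
$\cU_{\delta,\infty}$, $d=3$ & $O(\delta)$ & $\Theta(\delta^{1/3})$\\
$\cU_{0,\Phi}$, $d=2$, $\Phi$ fixed & $O(\delta^{1/4})$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

These are asymptotic worst-case statements. The constants of DSA are large, mainly because one color is active at a time, and we report no simulations. The hard instances use assignments that need nearly all of an agent's fuel, so they do not limit a team that carries a substantial reserve.

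\section{Conclusion}
For static targets and fuel proportional to distance, the optimal efficiency of task allocation without connectivity is $\Theta((R/E)^{(d-1)/3})$. In the plane, single-target agents with equal ranges and comparable task values lose only a constant factor. Two gaps remain when ranges are nearly equal. For $d\ge3$ and $\eta=0$, our exponents differ, being $1/3$ and $1/4$ when $d=3$. For $d=2$ and unbounded $\Phi$, we do not know whether the logarithmic term is needed. Moving targets and quadratic control costs, both treated in \cite{liu}, are outside our model.

\appendix
\subsection{Preliminaries}\label{app:pre}
\begin{definition}
A set function $f$ is normalized if $f(\emptyset)=0$, non-decreasing if $f(A)\le f(B)$ for $A\subseteq B$, and submodular if $f(A\cup\{e\})-f(A)\ge f(B\cup\{e\})-f(B)$ for $A\subseteq B$ and $e\notin B$.
\end{definition}

\begin{definition}
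An independence system is a nonempty family of sets closed under taking subsets. It is a $q$-independence system if, within every subset of the ground set, any two maximal independent sets differ in size by a factor of at most $q$.
\end{definition}

The function $\cO$ is normalized, non-decreasing and submodular, and hence subadditive. We use four facts.

\textit{(F1) Sampling.} If a random allocation $X$ contains each pair of a fixed allocation $\Pi$ with probability at least $p$, then $\mathbb{E}\,\cO(X)\ge p\,\cO(\Pi)$. To see this, order $\Pi$ and give each pair its marginal value over its predecessors. These values sum to $\cO(\Pi)$. By submodularity, their sum over $X\cap\Pi$ is at most $\cO(X\cap\Pi)\le\cO(X)$.

\textit{(F2) Greedy bounds.} On a $q$-independence system, the greedy algorithm achieves $1/q$ of the optimum for nonnegative additive weights \cite{korte}. It achieves $1/(q+1)$ for normalized non-decreasing submodular functions \cite{fisher,calinescu}. If every $\mathcal{S}_i$ is a $q$-independence system, so is the family of feasible allocations, because its maximal sets are unions of maximal sets of the agents.

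\textit{(F3) Mixing.} Suppose that the pairs are partitioned into classes and class $l$ can be handled with loss $K_l$. Drawing $l$ with probability $K_l/\sum_{l'}K_{l'}$ gives loss $\sum_lK_l$, because the optima of the classes sum to at least $\cO(\Pi^*)$.

\textit{(F4) Localization.} Loss $K$ within each cell gives loss $O(K)$ for the class. Cells of one color share no admissible target, so their utilities add. Each cell is active with constant probability, and the optima of the cells sum to at least the optimum of the class.

\subsection{Proofs}\label{app:proofs}

\subsubsection{Proof of Lemma~\ref{lem:tour}}
(1) Cut the path into at most $1+20L$ pieces of length at most $1/20$. Suppose that a piece has a point $x$ within $1/40$ of $o$. Go from $o$ to $x$, traverse the piece twice so as to return to $x$, and go back to $o$. This takes length at most $3/20$.

(2) Since $d\ge2$, the set $A(y,h)$ is connected. The closed cubes of resolution $s$ that meet it therefore form a connected graph under touching. They lie within $s/40$ of $A(y,h)$, a region of volume $O(h)$ because $s\le h$. Hence there are $O(hs^{-d})$ of them.

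A walk around a spanning tree visits all their centers and has length $O(hs^{1-d})$. Note that $hs^{1-d}\ge1$. For $p\in Q$, the point $g_s(p)$ is within $1/40$ of $o$. By (1), $O(hs^{1-d})$ tours cover all the required points. Choose one of them uniformly. \hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:sweep}}
Restrict the instance to one class and one cell, and let $\Pi^*$ be its optimum. Let $W_L$ and $W_S$ be the expected utilities of the lottery and of scouting.

Every admissible bundle remains executable from the waiting point. This is clear for a worker that waits at $p_i$. A worker moves only in a single-target class $l\ge1$. Its detour is then at most $s/40$, while its spare fuel is $r_{ij}-D_{ij}\ge\sigma_{ij}>s$. In both cases, a tour through $g_s(p_i)$ finds the worker.

Define the list $L_i=\bigcup_\ell B_{i\ell}$ and the contention $\chi_i$ by
\[
\omega_{ii'}=\frac{|\{\ell:B_{i\ell}\cap L_{i'}\ne\emptyset\}|}{k},\qquad
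\chi_i=\sum_{i'\ne i}\omega_{ii'} .
\]
We claim that, if $i'$ is a scout, then
\begin{equation}\label{eq:hit}
\Pr[\text{the tour of $i'$ visits }g_s(p_i)]\ge\beta\,\omega_{ii'} .
\end{equation}
For general instances, this follows from Lemma~\ref{lem:tour}, $Q\subseteq A(o,1)$ and $\omega_{ii'}\le1$. For single-target instances, $\omega_{ii'}=|L_i\cap L_{i'}|/k$ is the probability that $i'$ draws a target $j\in L_i$. For such $j$ we have $1\ge D_{ij}=1-\eta-\sigma_{ij}\ge1-h$ in every class. Thus $p_i\in A(y_j,h)$, and Lemma~\ref{lem:tour} gives \eqref{eq:hit}.

Split $\Pi^*$ into three parts. The part $\Pi_1$ contains the pairs $(i,j)$ with $j\in L_i$. The other pairs belong to $\Pi_2$ if $\chi_i\le k^2$, and to $\Pi_3$ otherwise.

\textit{Listed pairs.} The lottery serves each pair of $\Pi_1$ with probability $1/k$. By (F1),
\begin{equation}\label{eq:p1}
\cO(\Pi_1)\le kW_L .
\end{equation}

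\textit{Low contention.} Let $\tau_i=\min_\ell\sum_{j\in B_{i\ell}}w_{ij}$. The targets of $i$ in $\Pi_2$ form an admissible bundle that was available when each $B_{i\ell}$ was built. By (F2), their total weight is at most $q\tau_i$.

For the analysis only, keep each agent's lottery bundle independently with probability $1/(4k)$. This cannot increase the utility. Call $B_{i\ell}$ \emph{good} if it meets the lists of at most $2k^2$ other agents. The average of this count over $\ell$ is $\chi_i$, so at least half of the bundles are good when $\chi_i\le k^2$. A target of a good bundle lies in another agent's kept bundle with probability at most
\[
2k^2\cdot\frac1k\cdot\frac1{4k}=\frac12,
\]
independently of the choices of $i$. The targets served by $i$ alone therefore have expected utility at least $\frac1{4k}\cdot\frac12\cdot\frac12\,\tau_i$. Such targets are distinct for distinct agents, so
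\begin{equation}\label{eq:p2}
\cO(\Pi_2)\le q\sum_{i:\,\chi_i\le k^2}\tau_i\le16kq\,W_L .
\end{equation}

\textit{High contention.} If $\chi_i>k^2$, then $\beta\chi_i>1/k$. Roles and tours are independent across agents. By \eqref{eq:hit}, agent $i$ is a found worker with probability at least
\[
\frac12\Big(1-\prod_{i'\ne i}\big(1-\tfrac12\beta\omega_{ii'}\big)\Big)
\ge\frac12\big(1-e^{-1/(2k)}\big)\ge\frac1{8k}.
\]
The restriction of $\Pi_3$ to the found workers is feasible. By (F1) and (F2),
\begin{equation}\label{eq:p3}
\cO(\Pi_3)\le8k(q+1)W_S .
\end{equation}

Adding \eqref{eq:p1}--\eqref{eq:p3} gives $\cO(\Pi^*)\le34kq\,(W_L+W_S)/2$, and $k\le2\beta^{-1/3}$. Exact optimization replaces the factors $q$ and $q+1$ by $1$. \hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:geom}}
Drop the index $i$ and write $\theta_j=\|y_j-y_a\|$. The targets of $G$ lie in one cell, so $\theta_j\le1/40$ for $j\in G$. Recall that $1/2\le r\le r_{ij}$.

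(1) If $D_a<1/4$, every target of $G$ is within $1/4$ of $p$. The route through the waiting point then has length at most $1/4+2/40<r$.

Otherwise the worker walks at most $\diam X\le\mu/4\le\mu D_a$. It therefore waits at $x=p+t(y_a-p)$ for some $0\le t\le\mu\le1$. We have $x-y_j=(1-t)(p-y_j)+t(y_a-y_j)$ and $D_a\le D_j+\theta_j$. Hence
\begin{align*}
\|p-x\|+\|x-y_j\|&\le tD_a+(1-t)D_j+t\theta_j\\
&\le D_j+2t\theta_j\le D_j+\sigma_j=r,
\end{align*}
where the last inequality uses \eqref{eq:mu}.

(2) The case $X=Q$ is immediate. Otherwise the parent of $X$ has diameter greater than $\mu/4$, so
\[
\mu<1/10\quad\text{and}\quad\diam X>\mu/8 .
\]
In particular, $\theta=\theta_b$ is positive and $\sigma_b=2\mu\theta$. Since $\sigma_b>\delta$, we get $\mu>\delta$ and $\diam X\ge\delta/40$.

Choose coordinates in which $y_a=(-\theta/2,0)$, $y_b=(\theta/2,0)$ and $p=(\xi,\zeta)$ with $\zeta\ge0$. As $a$ is a farthest target, $0\le\sigma_a\le\sigma_b=2\mu\theta$. Both $D_a^2$ and $D_b^2$ therefore lie in $[r^2-4\mu\theta,\,r^2]$. Their difference is $2\theta\xi$, so $|\xi|\le2\mu$. Their mean is $\xi^2+\zeta^2+\theta^2/4$. With $\zeta_0=(r^2-\theta^2/4)^{1/2}>1/4$, this gives
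\[
0\le\zeta_0^2-\zeta^2\le4\mu\theta+4\mu^2\le\mu/2 ,
\]
and hence $0\le\zeta_0-\zeta\le2\mu$. The point $(0,\zeta_0)$ lies on both circles, so it belongs to $V(Z)$. It is within $3\mu<24\diam X$ of $p$. Thus $X$ satisfies \eqref{eq:fence}.

(3) Let $m=|Z|$, so that $|V(Z)|\le m^2$. There are $4^\nu$ dyadic squares of depth $\nu$, each of perimeter $O(2^{-\nu})$. Each point of $V(Z)$ causes $O(1)$ of them to satisfy \eqref{eq:fence}. The fence therefore has length
\[
O\Big(\sum_{\nu\ge0}\min\{2^\nu,\ m^22^{-\nu}\}\Big)=O(m).
\]
This is a form of the classical square-root bound for paths through planar points \cite{few}.

If a square other than $Q$ satisfies \eqref{eq:fence}, so does its parent, and their boundaries share a corner. Hence the fence is a connected finite union of segments. A walk that traverses each segment twice has length $O(m)$ and stays in $Q$. Lemma~\ref{lem:tour}(1) completes the proof. \hfill$\blacksquare$

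\subsubsection{Proof of Lemma~\ref{lem:fence}}
An agent's targets lie in $O(1)$ cells, so it has $O(\log2\Phi)$ groups. By (F1), restricting to the groups $G_i$ reduces the expected optimum by at most this factor. Fix the groups, and let $\Pi^*$ be the optimum of the restricted instance. Let $W_L$ and $W_S$ be the expected utilities of the two modes, given the groups. It remains to show that $\cO(\Pi^*)=O(W_L+W_S)$.

Put $v_i=\min_{j\in G_i}w_{ij}$, so that $v_i\le w_{ij}\le2v_i$ on $G_i$. Say that $i$ \emph{names} $a_i$ and $b_i$. The \emph{leader} of a named target is an agent of largest $v_i$ among those that name it, with ties broken by index. In the lottery, a leader serves that target with probability at least $1/2$. Hence $W_L\ge\frac12\sum_iv_i$, where the sum is over all leaders. The pairs of $\Pi^*$ whose agent is a leader thus have utility at most $4W_L$.

Now let $i$ be an agent that leads no target. With probability at least $1/8$, it is a worker and the leaders of $a_i$ and $b_i$ are scouts. Then $a_i,b_i\in Z$, and by Lemma~\ref{lem:geom}(2) the agent waits on the fence.

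If there are $n_s$ scouts, then $|Z|\le2n_s$. By Lemma~\ref{lem:geom}(3), given the roles, each tour of the fence is run with probability at least $1/(2C_1)$. So $i$ is found with probability at least $1/(16C_1)$. By Lemma~\ref{lem:geom}(1), it can still serve its target in $\Pi^*$. Facts (F1) and (F2), with $q=1$, bound the utility of these pairs by $32C_1W_S$. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:dsa}}
By (F3) and (F4), it suffices to add the losses of the classes.

(1) By Lemma~\ref{lem:sweep}, class $l$ has loss $O(q(2^l\delta)^{-(d-1)/3})$. The last class has loss $O(q)$ by (F2). Since $d\ge2$, the sum is $O(q\delta^{-(d-1)/3})$. Exact optimization removes the factor $q$.

If $\eta>1/2$, parts (2) and (3) follow from (1) with $q=1$. So let $\eta\le1/2$. By Lemma~\ref{lem:sweep}, the losses of the single-target classes are
\[
K_0=O\big((\bar\eta/\delta^{d-1})^{1/3}\big),\qquad K_l=O\big(s_l^{-(d-2)/3}\big)\quad(l\ge1).
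\]

(2) For $d\ge3$, the bounds on $K_l$ decrease geometrically and sum to $O(\bar\eta^{-(d-2)/3})$. Because $\bar\eta\ge\delta$, we have $\bar\eta^{-(d-2)}\le\bar\eta/\delta^{d-1}$.

(3) For $d=2$, there are $O(\log(2/\delta))$ classes $l\ge1$, each with $K_l=O(1)$. If $\Phi\le1/\delta$, they are replaced by one class, whose loss is $O(\log2\Phi)$ by Lemma~\ref{lem:fence}. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:limits}}
We may assume $\delta\le1/100$, since otherwise the bounds are trivial. We construct a random instance on which every protocol has small expected utility.

\textit{Construction.} Fix integers $k,N\ge1$, a number $\varepsilon\in(0,1/4]$, and distinct unit vectors $e_1,\dots,e_k$. The \emph{sites} are the points $a\varepsilon e_\ell$ with integer $1\le a\le5/(4\varepsilon)$. There are at most $2k/\varepsilon$ sites. Each carries $2N$ targets, labeled $1,\dots,2N$. The utility is the number of distinct targets served.

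Let $U$ be the ball of radius $1/4$ about the origin. For $p\in U$, let $z_\ell(p)=a\varepsilon e_\ell$, where $a$ is the largest integer with $\|p-a\varepsilon e_\ell\|\le1$. This point is a site, and
\begin{equation}\label{eq:site}
1-\varepsilon<\|p-z_\ell(p)\|\le1 .
\end{equation}

The following choices are uniform and independent. Each site chooses one of its targets as its \emph{decoy}. Each agent $i$ chooses a start $p_i\in U$, an index $\ell_i\in\{1,\dots,k\}$ and a fresh label. The agent has one admissible target at each site $z_\ell(p_i)$. For $\ell\ne\ell_i$, this is the decoy. For $\ell=\ell_i$, it is the target with the fresh label, which we call the agent's \emph{own target}.

All budgets equal $1$, and there are two variants.
\begin{itemize}
\item \textit{Variant I:} $\mathcal{C}_{ij}=1-D_{ij}$ for admissible pairs, and $0$ otherwise. Admissible pairs then have $r_{ij}=D_{ij}$, so the instance is in $\cU_{\varepsilon,1}$.
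\item \textit{Variant II:} All service costs are zero, so the instance is in $\cU_{0,1}$. We take the $e_\ell$ at mutual distance at least $\theta$, where $\theta\le1$ and $\theta=\Omega(k^{-1/(d-1)})$, as a volume argument allows. We set $\varepsilon=\delta\theta^2/200$.
\end{itemize}

An agent's fresh label differs from all other fresh labels with probability at least $1/2$. Sending every agent to its own target shows that
\begin{equation}\label{eq:opt}
\mathbb{E}\,\cO(\Pi^*)\ge N/2 .
\end{equation}
Given $p_i$ and $\ell_i$, the $k$ admissible labels of agent $i$ are independent and uniform. Its record is therefore independent of $\ell_i$.

\textit{Moving is a commitment.} Almost surely, for every $x$ with $\|x-p_i\|=\delta$, at most one admissible target $j$ satisfies
\begin{equation}\label{eq:commit}
\delta+\|x-y_j\|\le r_{ij}.
\end{equation}
In Variant I, \eqref{eq:commit} forces $x$ onto the segment from $p_i$ to $y_j$. Two such targets would make $p_i$ collinear with two distinct sites, which has probability zero.

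In Variant II, write $x=p_i+\delta v$ and $u_j=(y_j-p_i)/D_{ij}$. Then $\|x-y_j\|\ge D_{ij}-\delta\langle v,u_j\rangle$. By \eqref{eq:site} and \eqref{eq:commit}, $\delta(1-\langle v,u_j\rangle)\le\varepsilon$, that is, $\|v-u_j\|\le\theta/10$. Two such targets $j$ and $j'$ would satisfy
\[
\|y_j-y_{j'}\|\le\theta/5+2\varepsilon<\theta/2 .
\]
However, they lie on different rays $\ell$ and $\ell'$, and have norm at least $1/2$ by \eqref{eq:site}. This gives the contradiction
\[
\|y_j-y_{j'}\|^2\ge\|y_j\|\,\|y_{j'}\|\,\|e_\ell-e_{\ell'}\|^2\ge\theta^2/4 .
\]

\textit{Few agents are reached before they commit.} Fix a protocol and an agent $i$. Let $T_i$ be the first time at which $i$, in its isolated run, is at distance $\delta$ from $p_i$. Put $T_i=\infty$ if there is no such time. The agent's \emph{guess} is the admissible target, if any, that satisfies \eqref{eq:commit} at time $T_i$. The guess depends only on the public data and the agent's record. It is therefore the agent's own target with probability at most $1/k$.

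Let $H_i$ be the event that some trajectory in the isolated run of $\mathcal{I}\setminus\{i\}$ comes within $2\delta$ of $p_i$. That run is independent of $p_i$. Each trajectory has length at most $1$, so its $2\delta$-neighborhood is covered by $O(1/\delta)$ balls of radius $3\delta$. Hence
\[
\Pr[H_i]=O(N\delta^{d-1}).
\]

Suppose that the first contact of $i$ in the actual run occurs at a time $t\le T_i$. Up to and including $t$, both $\{i\}$ and $\mathcal{I}\setminus\{i\}$ follow their isolated runs, by Assumption~\ref{ass}(iii). At time $t$, agent $i$ is within $\delta$ of $p_i$ and of another agent, so $H_i$ occurs.

Outside $H_i$, the agent thus follows its isolated run through time $T_i$. Its admissible targets are farther than $\delta$ from $p_i$. If $T_i=\infty$, it serves nothing. Otherwise it has spent at least $\delta$ by time $T_i$ and can serve only its guess.

Every served target is a decoy or the own target of an agent that serves it. Therefore
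\[
\mathbb{E}\,\cO(\hat\Pi)\le\frac{2k}{\varepsilon}+\frac Nk+O(N^2\delta^{d-1}).
\]
By \eqref{eq:opt}, the efficiency $\gamma$ of the protocol satisfies
\begin{equation}\label{eq:gamma}
\gamma=O\Big(\frac{k}{\varepsilon N}+\frac1k+N\delta^{d-1}\Big).
\end{equation}
With $N=\lceil k^2/\varepsilon\rceil$, this becomes $\gamma=O(1/k+k^2\delta^{d-1}/\varepsilon)$.

(1) Use Variant I with $\varepsilon=\eta/4$ and $k=\lceil(\eta/\delta^{d-1})^{1/3}\rceil$. Then $\gamma=O(1/k)$.

(2) In Variant II, the bound is $\gamma=O(1/k+k^{2d/(d-1)}\delta^{d-2})$. Taking $k=\lceil\delta^{-(d-1)(d-2)/(3d-1)}\rceil$ gives $\gamma=O(1/k)$.

(3) Replace the random starts by $N=\Theta(\delta^{-d})$ fixed points of $U$ that are more than $3\delta$ apart, none collinear with two sites. No contact is possible up to time $\delta$. Under a direct protocol, each agent either chooses its target without any contact, or is at distance $\delta$ from its start at time $\delta$ and can serve only its guess. It serves its own target with probability at most $1/k$.

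The last term of \eqref{eq:gamma} thus disappears, and $\gamma=O(1/k+k\delta^d/\varepsilon)$. In Variant I, take $\varepsilon=\eta/4$ and $k=\lceil(\eta/\delta^d)^{1/2}\rceil$. In Variant II with $d=2$, the bound is $O(1/k+k^3\delta)$, and we take $k=\lceil\delta^{-1/4}\rceil$. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:time}}
Work in the units of the selected class. Every scout has a budget of at least $1/2$ and travels at most $1/80+2/5<1/2$. Workers respect their budgets by the proof of Lemma~\ref{lem:sweep} and by Lemma~\ref{lem:geom}(1). All other active agents follow admissible routes from their starts. Delivery ends by time $1/40+2/5<1/2$, and an admissible route takes time at most $1$. The unit of a class is at most $E$, so DSA ends by time $3E/2$.

There are $O(\log(2/\delta))$ classes, and each list has $O(\delta^{-(d-1)/3})$ bundles. Each shell tour or fence is computed from $O(\delta^{-d})$ cubes and at most $M^2$ intersection points. The greedy steps use polynomially many oracle calls. \hfill$\blacksquare$

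\end{document}
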